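\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ob}[1]{\langle #1\rangle}

\begin{document}

\title{\Large\bf Replicator Dynamics for Dominant Set Clustering Can Need\\ Triply Exponential Time: A Tight Separation from Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much can be gained, in the worst case, by replacing replicator dynamics with Frank-Wolfe optimization in Dominant Set Clustering. For $n$ objects with similarities in $[0,1]$, standard Frank-Wolfe reaches a Frank-Wolfe gap of $\epsilon$ in $\bigO(1/\epsilon^2)$ iterations. We prove that, for every sufficiently small constant $\epsilon$, the worst-case number of iterations of discrete replicator dynamics, started at the barycenter and run in exact arithmetic, is $2^{2^{2^{\Theta(n)}}}$. If the off-diagonal similarities are bounded below by a positive constant, doubly exponentially many iterations suffice.
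\end{abstract}

\section{Introduction}
Many clustering methods take as input only the pairwise similarities $\bA=(a_{ij})$ of $n$ objects. Dominant Set Clustering (DSC) \cite{pavan} extracts one cluster at a time from such data by locally maximizing $\bx^T\bA\bx$ over the simplex. Its traditional solver is discrete-time replicator dynamics (RD). Each iteration of RD increases the objective or leaves it unchanged \cite{kingman}, and every orbit converges \cite{losert}. These facts give no explicit bound on the number of iterations.

Experiments suggest that RD is slow. The infection and immunization dynamics of \cite{bulo} was found to be much faster. Johnell and Haghir Chehreghani \cite{source} apply three Frank-Wolfe (FW) variants to DSC. They reduce the cost of an iteration from $\bigO(n^2)$ to $\bigO(n)$ and, building on \cite{lacoste}, bound the smallest Frank-Wolfe gap after $t$ iterations by $\bigO(1/\sqrt t)$. They give no such rate for RD, so their proved advantage is a factor $n$ per iteration. One could hope to strengthen their results either by extending the rate to RD or by proving a larger advantage.

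The closest lower bounds that we know concern other update rules in potential games. Fictitious play can take exponential time \cite{panageas}. Anagnostides et al.\ \cite{anagnostides} show that follow the regularized leader, which includes the exponential-weights counterpart of RD, can take $2^{\Omega(n\log n)}$ iterations in two-player $n\times n$ games at accuracy $1/\mathrm{poly}(n)$. They also give a doubly exponential bound for fictitious play with $n$ players, at accuracy about $2^{-n}$ and with a payoff table of size $2^n$. Their upper bound applies to dynamics with lazy, alternating updates.

In this paper, we determine how far the comparison in \cite{source} can be improved. We construct similarity matrices on which RD, started at the barycenter, keeps its gap above an absolute constant for $2^{2^{2^{\Omega(n)}}}$ iterations. Standard FW reaches the same gap in $\bigO(1)$ iterations. We also prove an upper bound for unmodified RD that matches up to the constant in the top exponent. From \cite{panageas,anagnostides} we take the idea of a single improving path on which each wait prolongs the next. The additional ingredients are a counter encoded in pairwise similarities, a pattern of zeros that repeatedly squares the waiting time, and objects that keep the gap constant while their mass stays negligible. The upper bound uses the method of D'Acunto and Kurdyka \cite{dacunto} for bounding the length of gradient trajectories; see \cite{josz} for a related discrete-time argument.

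\section{Dominant Set Clustering}
A \emph{similarity matrix} is a nonzero symmetric matrix $\bA\in[0,1]^{n\times n}$ with zero diagonal. DSC seeks a local maximizer of $f(\bx)=\bx^T\bA\bx$ on the standard simplex. We call $x_i$ the \emph{mass} and $r_i=(\bA\bx)_i$ the \emph{payoff} of object $i$, and write $x(U)$ for the mass of a set $U$. RD starts at the barycenter $\bx_0=(1/n,\dots,1/n)$ and iterates
\begin{equation}\label{eq:rd}
x_i^{(t+1)}=x_i^{(t)}\,r_i^{(t)}/f_t,\qquad f_t=f(\bx_t).
\end{equation}
All arithmetic is exact. As in Algorithms 2--4 of \cite{source}, we measure nonstationarity by the gap
\begin{equation}\label{eq:gap}
g(\bx)=\max_i r_i-f(\bx)=\sum_j x_j\big(\max_i r_i-r_j\big),
\end{equation}
which is half the usual Frank-Wolfe gap. Let $T(\bA,\epsilon)$ be the first $t$ at which RD has $g(\bx_t)\le\epsilon$. Let $T(n,\epsilon)$ be its supremum over all $n\times n$ similarity matrices.

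For comparison, a standard FW step with exact line search increases $f$ by $g^2/(2\max_i r_i-f)\ge g^2/2$ \cite{source}. Since $0\le f\le1$, FW reaches gap $\epsilon$ within $2/\epsilon^2$ iterations from any starting point. The progress of RD is instead controlled by the variance $\nu(\bx)=\sum_i x_i(r_i-f)^2$, to which objects of tiny mass hardly contribute. We use the following quantitative form of Kingman's inequality \cite{kingman}.\footnote{The appendix contains all proofs.}

\begin{lem}\label{lem:ascent}
For a symmetric matrix with entries in $[0,\Lambda]$, and $f_t>0$, the update \eqref{eq:rd} satisfies $f_{t+1}\ge f_t+3\nu(\bx_t)/(4\Lambda)$.
\end{lem}

\section{A Slow Instance for Replicator Dynamics}
We first describe the idea. The current cluster exchanges one object at a time and steps through a binary counter. Each exchange must wait for the entering object to recover from a tiny mass. During a wait of length $\tau$, the other outside objects decay geometrically. An object that is similar only to those objects also has a geometrically decaying payoff, so the logarithm of its mass falls quadratically in $\tau$. When its turn comes, it needs quadratically long to recover. The counter repeats this exponentially often.

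Fix an integer $m\ge4$ and a small power of two $\rho<1$. In the analysis of the construction, $c$, $C$ and the constants in $\bigO(\cdot)$ are positive and independent of $\rho$ and $m$. We take $\rho$ sufficiently small in terms of them. Set
\[
L=40m,\qquad \rho_k=\rho\,2^{-\min(k,L)},\qquad \eta=\rho_L .
\]

\paragraph{The Counter}
There are \emph{slots} $0,\dots,m$, with weights $w_0=1/2$ and $w_i=1/(2m)$ for $i\ge1$. For $0\le q<2^m$, let $\beta_i(q)$ be the binary digit of $q$ of weight $2^{i-1}$. Let $\chi_i(q)$ be $1$ if $2^i$ divides $q$, and $0$ otherwise. The \emph{counter objects} are the tuples
\[
\ob{0,q}=(0,\ q\bmod 12),\qquad
\ob{i,q}=(i,\ q\bmod 12,\ \beta_i(q),\ \chi_{i-1}(q))\quad(1\le i\le m).
\]
Their entries are called the slot, \emph{phase}, \emph{bit} and \emph{flag}. Equal tuples are the same object, so there are only $\bigO(m)$ counter objects. We have $\chi_0=1$ and
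\begin{equation}\label{eq:carry}
\chi_i(q)=\chi_{i-1}(q)(1-\beta_i(q)),\qquad
\beta_i(q)=\beta_i(q-1)\oplus\chi_{i-1}(q),
\end{equation}
the latter for $q\ge1$. In particular, the object $u=\ob{i,q}$ determines $\chi(u):=\chi_i(q)$.

Add objects $h_0,\dots,h_{L-1}$ with slot $0$ and phase $0$, and put $h_L=\ob{0,0}$. All objects defined so far are \emph{core} objects. We write $w_u$ for the weight of the slot of $u$.

Define $S_k=\{h_k,\ob{1,0},\dots,\ob{m,0}\}$ for $0\le k\le L$. The sequence continues in \emph{rounds} $q=1,\dots,2^m-1$. Round $q$ replaces $\ob{i,q-1}$ by $\ob{i,q}$ for $i=0,\dots,m$, one at a time. This gives sets $S_0,\dots,S_K$, where $K=L+(m+1)(2^m-1)$. We call the passage from $S_k$ to $S_{k+1}$ \emph{stage} $k$, and write
\[
S_{k+1}=S_k-u_k+v_k,\qquad F_k=S_k\cup S_{k+1}.
\]
Two core objects, possibly equal, are \emph{linked} if some $F_k$ contains both.

Let $\bW$ be the symmetric matrix on core objects that vanishes within each slot and, for $u$ in slot $i$ and $v$ in slot $j>i$, satisfies
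\[
w_iw_jW_{uv}=[i=0]\;2^{j-1}\,\mathrm{bit}(v)
+[\,j=i+1\text{ and the phases differ}\,]\Big(2^i\chi(u)-\frac{m-i}{2m}\Big).
\]
Here $[\cdot]$ is an indicator. Note that $|W_{uv}|\le2^{3m}\le\eta^{-1/10}$ and $m\le\eta^{-1/40}$. For a set $S$ with one object in each slot, put $\Phi(S)=\sum_{\{u,v\}\subset S}w_uw_vW_{uv}$.

\begin{lem}\label{lem:counter}
Let $k<K$.
\begin{enumerate}
\item[(a)] If $k<L$, then $\bW$ vanishes on $F_k\times F_k$. If $k\ge L$, then $\Phi(S_{k+1})-\Phi(S_k)=w_{u_k}$.
\item[(b)] Every core object $v\notin F_k$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $v$ is not linked with some member of $S_k$, which for $k<L$ can be taken to be $h_k$;
\item[(ii)] $1\le k\le L$ and $v=h_{k-1}$;
\item[(iii)] $k>L$, $v$ is a counter object in the slot of $v_{k-1}$ that is linked with all of $S_k$, and $\Phi(S_k-v_{k-1}+v)=\Phi(S_{k-1})$.
\end{enumerate}
\item[(c)] If $k+1<K$, then $v_{k+1}$ is not linked with $u_k$.
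\end{enumerate}
\end{lem}

\paragraph{Similarities}
Define a symmetric matrix $\bM$ on the slots by $M_{00}=2-1/m$, $M_{0i}=4-1/m$, $M_{ii}=1$ and $M_{ij}=2$, for distinct $i,j\ge1$. Put $\mu=3-1/m$. Every entry of $\bM\bw$ equals $\mu$. For a probability vector $\by$ with $Y=1-y_0$, expansion gives
\begin{equation}\label{eq:M}
\mu-\by^T\bM\by=(y_0-Y)^2+\sum_{i\ge1}(y_i-Y/m)^2\ge\|\by-\bw\|_2^2 .
\end{equation}
Let $\theta_{h_k}=2\rho_k-2\eta$, and let $\theta_u=0$ for all other core objects. For core objects $u,v$ in slots $i,j$, set
\[
B_{uv}=\begin{cases}
M_{ij}-\theta_u-\theta_v+\eta W_{uv}&\text{if $u,v$ are linked},\\
1/2&\text{if they are not linked and their phases are at distance $\le4$ in $\mathbb Z_{12}$},\\
0&\text{otherwise}.
\end{cases}
\]
Linked entries lie in $[1/2,5]$. Finally, every object $h\ne h_0$ in slot $0$ receives a \emph{witness} $h^*$, with $B_{hh^*}=B_{h^*h}=16$. All other entries involving witnesses are zero. A witness has a large payoff whenever $h$ is in the cluster. We will show that its mass nevertheless stays negligible.

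In Lemmas \ref{lem:payoff}--\ref{lem:witness}, payoffs, $f$ and RD refer to $\bB$. Let $\sigma_k=\rho^{0.9}$ for $k<L$, and $\sigma_k=\eta^{0.9}$ for $k\ge L$.

\begin{lem}\label{lem:payoff}
Let $k<K$. Suppose $\bx$ has mass at most $\rho_k^2$ outside $F_k$, and $f(\bx)\ge\mu-\sigma_k$. Let $y_i$ be the mass of the members of $F_k$ in slot $i$.
\begin{enumerate}
\item[(a)] The quantities $\|\by-\bw\|_2$, $|f-\mu|$, and $|r_u-\mu|$ for $u\in F_k$, are $\bigO(\sqrt{\sigma_k})$.
\item[(b)] $\rho_k/2\le r_{v_k}-r_{u_k}\le2\rho_k$.
\item[(c)] If a core object $v$ is linked with no member of $U\subseteq F_k$, then $r_v\le f-x(U)/2+\bigO(\sqrt{\sigma_k})$.
\item[(d)] Suppose also that the mass outside $S_k$ is at most $\rho_k^2$. Then $x_u/w_u\in[0.9,1.1]$ for $u=u_k$ and, if $k\ge1$, for $u=v_{k-1}$. Every core object $v\notin F_k$ satisfies
\[
r_v\le f-\rho_k^{1/40}/10\qquad\text{or}\qquad r_v\le r_{v_{k-1}}-\rho_k/2 .
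\]
The first inequality holds if $k=0$ or $v=v_{k+1}$.
\end{enumerate}
\end{lem}

\paragraph{Initialization}
We now convert $\bB$ into a similarity matrix with a barycenter start. Let $m=\lfloor n/Q\rfloor$, where $Q$ is a large constant depending on $\rho$. Make $n_u$ copies of each object $u$: two if $u\notin S_0$, $\lfloor n/(2m)\rfloor$ if $u\in S_0-h_0$, and enough copies of $h_0$ to reach $n$ in total. Copies of distinct objects $u,v$ have similarity $B_{uv}/16$. Distinct copies of $u$ have similarity $B_{uu}n_u/(16(n_u-1))$. With zero diagonal, this defines a similarity matrix $\bA$ whose entries are rationals of $\bigO(n)$ bits.

By symmetry, copies of the same object keep equal masses under \eqref{eq:rd}. If $x_u$ denotes their total mass, each copy has payoff $(\bB\bx)_u/16$. Hence the totals follow RD for $\bB$, and the gap for $\bA$ is $1/16$ of the gap for $\bB$. Let $\bp_k$ put mass $w_u$ on each $u\in S_k$. For large $Q$, the initial totals satisfy
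\begin{equation}\label{eq:init}
\|\bx_0-\bp_0\|_1=\bigO(1/Q)\le\exp(-\rho^{-3}).
\end{equation}
Thus $f_t\ge f_0\ge\mu-3\rho\ge2$, and therefore
\begin{equation}\label{eq:eight}
x_u^{(t+1)}\le8x_u^{(t)}\qquad\text{for all $u$ and $t$.}
\end{equation}

\section{Analysis of Convergence Rates}
We split the run into stages, and each stage into a long wait and a short exchange. Put $t_0=0$. Let $t_k'$ and $t_{k+1}$ be the first times $t\ge t_k$ at which $x_{v_k}/x_{u_k}$ is at least $\rho_k^5$ and $\rho_k^{-5}$, respectively. Write
\[
s_k=t_k'-t_k,\qquad\tau_k=t_{k+1}-t_k,\qquad D_k=-\ln x^{(t_k)}_{v_k}.
\]
Let $t^*\le\infty$ be the first time at which some witness violates $x^{(t)}_{h^*}\le e^{-t}x^{(0)}_{h^*}$.

\begin{lem}\label{lem:stage}
Let $k<K$ and $t_k<t^*$.
\begin{enumerate}
\item[(a)] We have $t_k\ge3k$ and $D_k\ge\rho_k^{-3}$. At time $t_k$, the core mass outside $S_k$ is at most $\rho_k^4$, and $f\ge\mu-\sigma_k$. If $k\ge1$, then $D_k\ge\rho_k^{1/10}\tau_{k-1}$.
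\item[(b)] The interval $[t_k,\min(t_{k+1},t^*))$ has length at most $CD_k/\rho_k$. Throughout it, the mass outside $F_k$ is at most $\rho_k^2$.
\item[(c)] If $t_{k+1}<t^*$, then $s_k\ge cD_k/\rho_k$ and $s_k\ge\tau_k/2$. In that case, for $0\le s\le s_k$, the mass outside $F_k$ at time $t_k+s$ is at most $3\rho_k^4e^{-c\rho_ks}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:witness}
The witness bound holds during all stages: $t_K<t^*$.
\end{lem}

For the upper bound we need one fact about arbitrary instances.

\begin{lem}\label{lem:length}
For every similarity matrix, RD from the barycenter satisfies $\sum_{t\ge0}\|\bx_{t+1}-\bx_t\|_1\le2^{\bigO(n)}$, with an absolute implied constant.
\end{lem}

\begin{thm}\label{thm:lower}
There are absolute constants $\epsilon_0,c_0>0$ such that, for every sufficiently large $n$, some $n\times n$ similarity matrix with rational entries of $\bigO(n)$ bits has
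\[
T(\bA,\epsilon_0)\ge2^{2^{2^{c_0n}}}.
\]
\end{thm}

\begin{thm}\label{thm:upper}
There is an absolute constant $C_0$ such that, for all $n\ge2$ and $0<\epsilon\le1$,
\[
\log_2\log_2\big(T(n,\epsilon)+2\big)\le2^{C_0n}/\epsilon .
\]
\end{thm}

\noindent The two theorems together give the separation.

\begin{cor}
For large $n$ and $2^{-n}\le\epsilon\le\epsilon_0$, we have $T(n,\epsilon)=2^{2^{2^{\Theta(n)}}}$, whereas standard FW needs at most $2/\epsilon^2$ iterations.
\end{cor}

In particular, the $\bigO(1/\sqrt t)$ rate of \cite{source} cannot hold for RD with a leading constant that is less than triply exponential in $n$.

\paragraph{Regularization}
Several experiments in \cite{source} shift the off-diagonal similarities by a positive constant. Such a shift removes one exponential from the worst case.

\begin{thm}\label{thm:shift}
If all off-diagonal entries of a similarity matrix are at least $\alpha>0$, then $T(\bA,\epsilon)\le(6n/(\alpha\epsilon))^{2^{C_0n}/\epsilon}$ for $0<\epsilon\le1$. For $\alpha=1/32$ and $\epsilon=2^{-n}$, the worst case over these matrices is $2^{2^{\Theta(n)}}$.
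\end{thm}

\paragraph{Stopping Criteria}
In \cite{source}, RD also stops when two consecutive iterates are within distance $\delta$. On the instance of Theorem \ref{thm:lower} we have $f_t\ge1/8$ and $\|\bx_{t+1}-\bx_t\|_1\le\sqrt{\nu(\bx_t)}/f_t$. By Lemma \ref{lem:ascent}, this test fires within $\bigO(1/\delta^2)$ iterations. For fixed $\delta$ and large $n$, it therefore returns a point whose gap exceeds $\epsilon_0$.

\section{Conclusion}
At a small constant gap, standard FW needs a constant number of iterations, while the worst case of RD from the barycenter is triply exponential in $n$. Only the constant in the top exponent can be improved. Our constants are far from practical, and we make no claim about typical data. For shifted similarities, we have shown that the doubly exponential bound is tight at exponentially small gaps. Whether it is tight at a constant gap remains open.

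\section*{Appendix -- Proofs}

\subsection*{Proof of Lemma \ref{lem:ascent}}
\begin{proof}
Omit the index $t$. Expand $r_i=\sum_la_{il}x_l$, symmetrize in $j$ and $l$, and apply the AM--GM and Jensen inequalities:
\begin{align*}
f^2f_{t+1}&=\sum_{i,j}a_{ij}x_ix_jr_ir_j=\sum_{i,j,l}x_ix_jx_la_{ij}a_{il}\frac{r_j+r_l}2\\
&\ge\sum_ix_i\Big(\sum_ja_{ij}x_j\sqrt{r_j}\Big)^2\ge\Big(\sum_jx_jr_j^{3/2}\Big)^2 .
\end{align*}
The second derivative of $s^{3/2}$ is at least $3/(4\sqrt\Lambda)$ on $(0,\Lambda]$. Expanding around the mean payoff $f$ gives $\sum_jx_jr_j^{3/2}\ge f^{3/2}+3\nu/(8\sqrt\Lambda)$. Hence $f_{t+1}\ge f+3\nu/(4\sqrt{f\Lambda})$, and $f\le\Lambda$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:counter}}
\begin{proof}
For $k<L$, all bits and phases in $F_k$ are zero. Also, $h_k$ is linked only with $F_k$ and, if $k\ge1$, with $h_{k-1}$. This proves all three parts for $k<L$.

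For $k\ge L$, there are $q$ and $i$ such that $S_k$ consists of $\ob{j,q}$ for $j\le i$ and $\ob{j,q-1}$ for $j>i$. The case $k=L$ is $q=0$, $i=m$.

(a) For $i<m$, the bit terms of $\Phi(S_k)$ sum to $(q\bmod2^i)+2^i\lfloor(q-1)/2^i\rfloor=q-2^i\chi_i(q)$. For $i=m$ they sum to $q$. In both cases $\Phi(S_k)=q-(m-i)/(2m)$. The same formula holds for $S_K$, and the increments follow.

(b) The definition of the sets $F_k$ and \eqref{eq:carry} give three rules for linked counter objects.
\begin{enumerate}
\item[R1.] In different slots, the phase in the lower slot minus the phase in the higher slot is $0$ or $1$ modulo $12$.
\item[R2.] Distinct objects in the same slot have consecutive phases. In slots $j\ge1$, their bits differ exactly when the later object has flag $1$.
\item[R3.] If $u,v$ lie in slots $j,j+1$ and have equal phases, then $v$ has flag $\chi(u)$.
\end{enumerate}
Let $v\notin F_k$ be linked with all of $S_k$. If $v$ is not a counter object, it must be $h_{L-1}$, and all bits and phases in $S_k$ must vanish. Then $k=L$, which is case (ii). Otherwise, by R2, $v$ is one phase ahead of or behind the member of $S_k$ in its slot.

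Suppose $v$ is ahead. By R1, its slot is $i+1$ if $i<m$, and $0$ if $i=m$. So $v$ has the slot and phase of $v_k$. If the slot is not $0$, then R3 determines its flag and R2 then determines its bit. Thus $v=v_k$, a contradiction.

Suppose $v$ is behind. By R1, its slot is $i$. If $k=L$, the link between $v$ and $\ob{m,0}$ would require $\ob{m,q'}=\ob{m,0}$ for some $1\le q'<2^m$. This is impossible, since $\chi_m(q')=0$. Hence $k>L$, and by R2, $v$ agrees with $u_{k-1}$ except possibly in its flag. The flag does not affect $\Phi(S_k-v_{k-1}+v)$, because slot $i+1$, if it exists, has the same phase as $v$. This is case (iii).

(c) The pair $(u_k,v_{k+1})$ has the form $(\ob{j,q'-1},\ob{j+1,q'})$ or $(\ob{m,q'-1},\ob{0,q'+1})$. Both violate R1.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:payoff}}
\begin{proof}
(a) On $F_k\times F_k$, the entries of $\bB$ are within $\bigO(\sigma_k)$ of those of $\bM$. Mass outside $F_k$ changes payoffs and $f$ by $\bigO(\rho_k^2)$. Applying \eqref{eq:M} to the normalization of $\by$ gives $\|\by-\bw\|_2^2=\bigO(\sigma_k)$ and $f=\mu+\bigO(\sigma_k)$. Each $(\bM\by)_i-\mu$ is a combination, with bounded coefficients, of $y_0-1/2$, $\sum_{j\ge1}y_j-1/2$ and $y_i-w_i$. All three are $\bigO(\sqrt{\sigma_k})$, which gives the claim on payoffs.

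(b) If $k<L$, the rows of $v_k$ and $u_k$ differ by exactly $\rho_k$ on $F_k$. The payoff difference is then $\rho_k+\bigO(\rho_k^2)$. If $k\ge L$, it is
\begin{equation}\label{eq:diff}
\eta\sum_{u\in S_k-u_k}(W_{v_ku}-W_{u_ku})x_u+\bigO(\eta^2).
\end{equation}
With $w_u$ in place of $x_u$, the sum equals $(\Phi(S_{k+1})-\Phi(S_k))/w_{u_k}=1$. By (a), this replacement changes the sum by $\bigO(m\,\eta^{-0.1}\eta^{0.45})=\bigO(\eta^{0.3})$.

(c) Linked entries are at most $M_{ij}+\sigma_k$, and the other core entries are at most $1/2\le M_{ij}-1/2$. Now use $(\bM\by)_i=f+\bigO(\sqrt{\sigma_k})$.

(d) By (a), $x_u/w_u\in[0.9,1.1]$ for the member of $S_k$ in slot $0$. If $k\ge L$, this holds for every $u\in S_k$, since $1/m\ge\eta^{1/40}$. This covers $u_k$ and $v_{k-1}$.

Consider the cases of Lemma \ref{lem:counter}(b). In case (i), the unlinked member of $S_k$ has mass at least $0.45\rho_k^{1/40}$, and (c) gives the first inequality. For $k<L$ we use here that this mass is in fact at least $0.45$. By Lemma \ref{lem:counter}(c), this case includes $v_{k+1}$. In case (ii), $r_{h_k}-r_{h_{k-1}}=\rho_{k-1}+\bigO(\rho_k^2)$. In case (iii), the computation in \eqref{eq:diff} gives $r_{v_{k-1}}-r_v=\eta(1+\bigO(\eta^{0.3}))$.
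\end{proof}

\subsection*{Proof of Lemma \ref{lem:stage}}
\begin{proof}
Part (a) holds for $k=0$ by \eqref{eq:init}. Assuming (a) for $k$, we prove (b) and (c) for $k$, and then (a) for $k+1$. We consider only times before $t^*$. The witnesses thus have total mass at most $\rho^4e^{-3k-s}\le\rho_k^4e^{-s}$ at time $t_k+s$. The bound $f\ge\mu-\sigma_k$ persists by Lemma \ref{lem:ascent}.

\emph{The wait.} We show by induction on $s\le s_k$ that the core mass outside $F_k$ at time $t_k+s$ is at most $2\rho_k^4e^{-c\rho_ks}$. This holds for $s=0$. If it holds at all earlier times of the wait, then the total mass outside $S_k$ was at most $4\rho_k^4$ at those times. By \eqref{eq:eight}, it is at most $32\rho_k^4\le\rho_k^2$ at time $t_k+s$. Lemma \ref{lem:payoff}(d) therefore applies throughout $[t_k,t_k+s]$.

For each core $v\notin F_k$, the applicable inequality in that lemma is fixed by its case in Lemma \ref{lem:counter}(b). Accordingly, either $x_v$ or $x_v/x_{v_{k-1}}$ shrinks by a factor $e^{-c\rho_k}$ at every step. Since $x_{v_{k-1}}$ varies by less than a factor $2$, the induction closes.

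Let $\lambda=\ln(x_{v_k}/x_{u_k})$. At time $t_k$ it lies in $[-D_k,-D_k+\ln(1/\rho_k)]$. By Lemma \ref{lem:payoff}(a,b), it increases by between $c\rho_k$ and $C\rho_k$ whenever the mass outside $F_k$ is at most $\rho_k^2$. As $D_k\ge\rho_k^{-3}$, the wait ends or is interrupted by $t^*$ within $CD_k/\rho_k$ steps. If it is not interrupted, then $s_k\ge cD_k/\rho_k\ge c\rho_k^{-4}$.

\emph{The exchange.} At time $t_k'$, the core mass outside $F_k$ is at most $\exp(-c\rho_k^{-3})$. By \eqref{eq:eight}, it stays below $\rho_k^5$ for the next $\rho_k^{-2}$ steps. During these steps $\lambda$ keeps increasing, and it needs only $C\ln(1/\rho_k)/\rho_k\le\rho_k^{-2}$ of them to reach $5\ln(1/\rho_k)$. This proves (b) and (c).

\emph{The next stage.} Suppose $t_{k+1}<t^*$ and $k+1<K$. Clearly $\tau_k\ge3$. At time $t_{k+1}$ we have $x_{u_k}\le\rho_k^5$, so the core mass outside $S_{k+1}$ is at most $2\rho_k^5\le\rho_{k+1}^4$. Lemma \ref{lem:payoff}(d) during the wait, and \eqref{eq:eight} during the exchange, give
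\[
D_{k+1}\ge c\rho_k^{1/40}s_k-3\rho_k^{-2}\ge\rho_k^{1/10}\tau_k\ge c\rho_k^{-3.9}\ge\rho_{k+1}^{-3}.
\]
The bound on $f$ is inherited unless $k+1=L$. We treat that case next.

\emph{The objective at time $t_L$.} Let $Z$ be the set of core objects outside $F_0\cup\dots\cup F_{L-1}$. They are linked with none of $h_0,\dots,h_{L-1}$. By Lemma \ref{lem:payoff}(a,c), their payoffs are at most $f-1/10$ before time $t'_{L-1}$. Thus $x(Z)$ decays geometrically, and its sum over these times is at most $1$.

Take $u,u'\in S_0-h_0$. Their initial masses are equal, their payoffs at these times lie in $[2,4]$, and
\[
r_u-r_{u'}=x_{u'}-x_u+\bigO(x(Z)).
\]
If $x_u/x_{u'}\ge1$, this ratio grows in one step by a factor at most $1+Cx(Z)$. Otherwise its next value is at most $2$. So the ratio stays below a constant, and each such $u$ has mass at least $c/m$ until time $t'_{L-1}$.

The wait of stage $L-1$ has at least $c\eta^{-4}$ steps. By Lemma \ref{lem:ascent}, $\nu\le C\eta^4$ at one of them. At that time, $|r_u-f|\le C\eta^2\sqrt m\le\eta$ for all $u\in S_{L-1}$. The entries of $\bB\bp_{L-1}$ on $S_{L-1}$ are $\mu-\bigO(\eta)$, and $\bx$ has mass $\bigO(\eta^2)$ elsewhere. Hence
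\[
f\ge\bp_{L-1}^T\bB\bx-\eta\ge\mu-C\eta\ge\mu-\sigma_L .
\]
By monotonicity, this also holds at time $t_L$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:witness}}
\begin{proof}
Let $U_q$ be the starting time of round $q$. By Lemma \ref{lem:stage}, every stage $k\ge1$ completed before $t^*$ has
\begin{equation}\label{eq:growth}
\tau_k\ge\rho_k^{-1/2}\tau_{k-1}.
\end{equation}
Whenever the times involved precede $t^*$, it follows that
\begin{equation}\label{eq:times}
t_k\le2\tau_{k-1}\le2\rho_k^{-1/10}D_k\ \ (1\le k<K),\qquad
U_q\ge\eta^{-5m},\qquad
U_{q-2}\le2\eta^{m+1}U_q\ \ (q\ge3).
\end{equation}
The second bound uses $\rho_k\le\eta^{1/2}$ for the $20m$ stages $20m\le k<L$. The third uses \eqref{eq:growth} for the $2(m+1)$ stages of two rounds.

If $t^*=\infty$, all stages end by Lemma \ref{lem:stage}(b), and we are done. Suppose instead that $t^*$ is finite and $t_j<t^*\le t_{j+1}$ for some $j<K$. Truncate stage $j$ by redefining $t_{j+1}=t^*$. We show that the witness bound holds at $t^*$, which is a contradiction.

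\emph{Reduction to a bound on stage lengths.} Fix a witness $h^*$. Each step multiplies its mass by $16x_h/f\le8x_h$. In a stage $k$ with $h\notin F_k$, this factor is at most $8\rho^2\le1/e$. The remaining times form \emph{active periods}, each beginning at a time $t_k$ with $v_k=h$.

Let such a period have length $\ell$. By \eqref{eq:eight}, $x_h\le e^{-D_k/2}$ at the times $t_k+s$ with $0\le s\le D_k/6$. The period therefore multiplies the witness mass by at most
\[
8^\ell\exp\Big(-\frac{D_k}2\min\big(\ell,D_k/6\big)\Big).
\]
This is at most $e^{-\ell}$ if $\ell\le D_k^2/40$. It remains to prove this bound on $\ell$.

\emph{An upper bound on $D_l$.} Count the stages $l<L$ as round $0$. Put $P_q=U_{q-3}^2$ for $q\ge5$, and $P_q=0$ otherwise. We claim that a stage $l$ in round $q$, with $1\le l\le j$, satisfies
\begin{equation}\label{eq:depth}
D_l\le6(t_l+P_q).
\end{equation}
Initially $-\ln x_{v_l}\le D_0\le t_l$. Consider the times before $t_l$, starting from $U_{q-3}$ if $q\ge5$ and from $0$ otherwise. At these times, the phase of $v_l$ is within distance $4$ of every phase in the current $F_k$. Its payoff is then at least $0.4$, while $f\le4$. So $-\ln x_{v_l}$ grows by at most $3$ per step.

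For $q\ge5$, consider also the times before $U=U_{q-3}$. The object $\ob{0,q-4}$ has mass at least $1/4$ at time $U$. By \eqref{eq:eight}, it had mass at least $8^{-U}/4$ at all earlier times. Its similarity to $v_l$ is $1/2$. Each of these $U$ steps thus adds at most $\ln32+U\ln8\le6U$ to $-\ln x_{v_l}$. This proves \eqref{eq:depth}.

\emph{Periods with $k<L$.} The period lies in stages $k$ and $k+1$. If stage $k+1$ is reached, then $D_{k+1}\le6t_{k+1}\le12\tau_k\le CD_k/\rho_k$. Lemma \ref{lem:stage}(a,b) gives
\[
\ell\le CD_k/\rho_k^2\le C\rho_kD_k^2\le D_k^2/40 .
\]

\emph{Periods with $k\ge L$.} Here $t_k=U_q$ for some $q$, and the period has at most $m+2$ stages, in rounds $q$ and $q+1$. Put $P=P_{q+1}\ge P_q$. By \eqref{eq:depth} and Lemma \ref{lem:stage}(b), each of these stages satisfies $t_{l+1}+P\le(C/\eta)(t_l+P)$. By \eqref{eq:times}, $U_q+P\le5\eta^{2m+2}U_q^2$. Since $m\ge4$, we have $(C/\eta)^{m+2}\le\eta^{-2m}$. Therefore
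\[
\ell\le\eta^{-2m}(U_q+P)\le5\eta^2U_q^2\le20\eta^{1.8}D_k^2\le D_k^2/40 .\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:length}}
We use effective quantifier elimination \cite[Chapter 14]{bpr} in the following form. Consider a first-order formula over the reals with $s$ polynomials of degree at most $d\ge2$, boundedly many free variables, and boundedly many quantifier blocks, of sizes $k_1,\dots,k_\omega$. It has a quantifier-free equivalent in which the number and the degrees of the polynomials are at most $(sd)^{\bigO(k_1\cdots k_\omega)}$.

\begin{proof}
RD is invariant under scaling of $\bA$, so assume that its largest entry is $1$. Then $f_t\ge f_0\ge2/n^2$. Put $\gamma_t=\sqrt{\nu(\bx_t)}\le1$. By Cauchy--Schwarz, $\|\bx_{t+1}-\bx_t\|_1\le\gamma_t/f_t\le n^2\gamma_t$. It suffices to bound $\sum_t\gamma_t$.

\emph{A curve of smallest gradients.} On the unit sphere, let $G(\bz)=f(z_1^2,\dots,z_n^2)$ and $H(\bz)=\nu(z_1^2,\dots,z_n^2)$. The spherical gradient of $G$ has components $4z_i(r_i-f)$, so its norm is $4\sqrt H$. For $a$ in the range $I$ of $G$, let $\varphi(a)$ be the minimum of $\sqrt H$ on $\{G=a\}$. Let $Z_a$ be the compact set of minimizers.

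For each $a$, almost every linear functional has a unique minimizer on $Z_a$, because the support function of $Z_a$ is differentiable almost everywhere. By Fubini's theorem, one functional $\psi$ has this property for almost every $a$.

For each $i$, consider the image of the sphere under $(G,H,\psi,z_i)$. This subset of $\mathbb R^4$ is defined by five polynomials of degree at most $10$ and one block of $n$ quantified variables. It thus has a quantifier-free description with number and degrees of polynomials $2^{\bigO(n)}$. Among its points with first coordinate $a$, take the lexicographically smallest. Its second coordinate is $\varphi(a)^2$; call its fourth coordinate $z_i(a)$. For almost every $a$, the vector $\bz(a)$ is the minimizer of $\psi$ on $Z_a$.

The functions $\varphi,z_1,\dots,z_n$ are semialgebraic. Outside a finite set, each is therefore locally $C^1$ with a derivative of constant sign (positive, negative or zero). That finite set is defined from the above descriptions using boundedly many variables. A second quantifier elimination shows that it has $2^{\bigO(n)}$ points.

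Cut $I$ at all these points and at its endpoints. On each remaining open interval, all $n+1$ functions are $C^1$ and monotone. By continuity, $\bz(a)\in Z_a$ throughout the interval. Differentiating $G(\bz(a))=a$ gives $1\le4\varphi(a)\|\bz'(a)\|_2$. Each $z_i$ varies by at most $2$, so the integral of $1/\varphi$ over the interval is at most $8n$. Hence $\int_I da/\varphi(a)\le2^{\bigO(n)}$.

\emph{Comparison with the iterates.} Consider the steps with $\gamma_t>0$, for which $f_{t+1}>f_t$. At most $2^{\bigO(n)}$ of the intervals $[f_t,f_{t+1}]$ contain a cut point. On each of the others $\varphi$ is monotone, so $\varphi\le\gamma_t+\gamma_{t+1}$ there. The AM--GM inequality and Lemma \ref{lem:ascent} give
\[
\gamma_t\le\frac{\gamma_t^2}{\gamma_t+\gamma_{t+1}}+\frac{\gamma_t+\gamma_{t+1}}4
\le\frac43\int_{f_t}^{f_{t+1}}\frac{da}{\varphi(a)}+\frac{\gamma_t+\gamma_{t+1}}4 .
\]
Every partial sum $\Gamma$ of the $\gamma_t$ thus satisfies $\Gamma\le2^{\bigO(n)}+\Gamma/2$.
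\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We work with $\bB$. By Lemma \ref{lem:witness}, Lemma \ref{lem:stage} and the bounds \eqref{eq:growth} and \eqref{eq:times} apply to all stages.

\emph{The gap stays large.} Let $t<t_K$ lie in stage $k$. The set $F_k$ has at most two members in slot $0$, with total mass at least $0.45$. One of them, $h$, has mass at least $0.22$. If $h\ne h_0$, then $r_{h^*}\ge3.5$ and $f\le3.1$, so $g\ge0.4$. If $h=h_0$, then $k=0$, and \eqref{eq:gap} with Lemma \ref{lem:payoff}(b) gives $g\ge0.11\rho$. Hence $T(\bA,\epsilon_0)\ge t_K$ for $\epsilon_0=\rho/160$.

\emph{The time is repeatedly squared.} Let $k$ be the first stage of round $q$, where $1\le q<2^m-6$, and let $v=\ob{0,q+5}$. Its phase is at distance $5$ or $6$ from every phase in $F_k$, so it has zero similarity to $F_k$. By Lemma \ref{lem:stage}(c), $r_v/f\le e^{-c\eta s}$ at time $t_k+s$, for $s\le s_k$. Multiplying these factors, and using $s_k\ge\tau_k/2\ge U_q/2$, we find that
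\[
x_v^{(t'_k)}\le\exp(-c\eta U_q^2).
\]
At time $U_{q+6}$, the object $v$ has mass at least $1/4$. By \eqref{eq:eight} and $U_q\ge\eta^{-5m}$,
\[
U_{q+6}\ge c\eta U_q^2\ge U_q^{3/2}.
\]
Thus $\log_2t_K\ge(3/2)^{\lfloor(2^m-2)/6\rfloor}$. Since $m=\lfloor n/Q\rfloor$ and $Q$ is an absolute constant, the theorem follows.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Scale $\bA$ so that its largest entry is $1$. This preserves the iterates and can only increase the gap. Then $2/n^2\le f_t\le1$, and each step multiplies any mass by at most $n^2$.

Suppose $g(\bx_t)>\epsilon$, and let $i$ have the largest payoff at time $t$. Since $r_i^{(t)}\ge f_t$, some $j$ has $a_{ij}x_j^{(t)}\ge n^{-3}$. For $s<t$, it follows that $r_i^{(s)}\ge a_{ij}x_j^{(s)}\ge n^{-3-2(t-s)}$. Hence
\begin{equation}\label{eq:mass}
x_i^{(t)}\ge\frac1n\prod_{s<t}n^{-3-2(t-s)}\ge n^{-(t+2)^2}.
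\end{equation}
While the iterates stay within $\ell_1$-distance $\epsilon/6$ of $\bx_t$, we have $r_i-f\ge\epsilon/2$. Each such step multiplies $x_i$ by at least $1+\epsilon/2\ge e^{\epsilon/3}$. So $\|\bx_{t'}-\bx_t\|_1>\epsilon/6$ for some $t'$ with
\begin{equation}\label{eq:escape}
t<t'\le t+1+\frac3\epsilon\ln\frac1{x_i^{(t)}} .
\end{equation}
With $\kappa=3n/\epsilon$, the bounds \eqref{eq:mass} and \eqref{eq:escape} give $\kappa(t'+2)\le(\kappa(t+2))^2$.

Start at $t=0$, and pass from $t$ to $t'$ as long as the gap exceeds $\epsilon$. By Lemma \ref{lem:length}, this happens at most $E=2^{\bigO(n)}/\epsilon$ times. Therefore $T(\bA,\epsilon)+2\le(2\kappa)^{2^E}$, which gives the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:shift}}
\begin{proof}
The zero diagonal gives $2x_ir_i\le f$, so no mass ever exceeds $1/2$. Thus $r_i/f\ge\alpha(1-x_i)\ge\alpha/2$, and $x_i^{(t)}\ge(\alpha/2)^t/n$. Using this in \eqref{eq:escape} yields $t'+1\le6n(t+1)/(\alpha\epsilon)$. The upper bound follows as in Theorem \ref{thm:upper}.

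For the lower bound, delete the witnesses from $\bB$ and replace its remaining zeros by $1/2$. The off-diagonal entries of $\bA$ are now at least $1/32$. The proofs of Lemmas \ref{lem:payoff} and \ref{lem:stage} use only that unlinked core entries lie in $[0,1/2]$, so both lemmas hold, with $t^*=\infty$. By \eqref{eq:growth}, $t_K\ge2^{K-1}\ge2^{2^m}$.

During stage $k$ we have $x_{v_k}<\rho_k^{-5}x_{u_k}$ and $x_{u_k}+x_{v_k}\ge0.45/m$. By \eqref{eq:gap} and Lemma \ref{lem:payoff}(b), the gap for $\bA$ is at least $c\eta^6/m\ge\eta^7$. This exceeds $2^{-n}$ when $Q$ is large.
\end{proof}

\end{document}
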